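# On the average distance from pairwise independence for negatively dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ negatively associated random variables with arbitrary marginals, we consider the uniform distance between the joint distribution function of a pair and the product of its marginals. We show that its average over all pairs is at most $Cn^{-3/5}$, and that this order is attained. Under pairwise negative quadrant dependence the largest possible order is $n^{-1/2}$, up to logarithmic factors. For strictly stationary negatively associated sequences the distances are $p$-summable over the lags when $p>5/3$, and need not be when $p<5/3$.

*Mathematics Subject Classification:* 60E15, 60G10, 62H20.

*Key words and phrases:* negative association, quadrant dependence, covariance inequalities, dependence coefficients.

## 1. Introduction

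Many random variables (r.v.'s) cannot all be strongly negatively correlated with one another. This paper asks how close to pairwise independence this forces them to be. Put

$$H_{X,Y}(x,y)=P(X\le x,\,Y\le y)-P(X\le x)P(Y\le y),\qquad \alpha(X,Y)=\sup_{x,y}|H_{X,Y}(x,y)|.$$

Up to a factor 2, $\alpha(X,Y)$ is the coefficient in Rio's covariance inequality [10]. Following Lehmann [6], $X$ and $Y$ are called negatively quadrant dependent (NQD) if $H_{X,Y}\le0$. A family $(X_i)$ is negatively associated (NA), in the sense of Joag-Dev and Proschan [5], if

$$\operatorname{Cov}\big(f(X_i,\,i\in A),\ g(X_j,\,j\in B)\big)\le0$$

whenever $A,B$ are disjoint finite sets and $f,g$ are bounded and coordinatewise nondecreasing. For $n\ge2$ we study

$$\bar\alpha_n=\frac1{n(n-1)}\sum_{i\ne j}\alpha(X_i,X_j).$$

Throughout, $C$ and $c$ are positive absolute constants which may change from line to line.

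Covariance bounds for $\alpha(X,Y)$ go back to [1] and [11]. For quadrant dependent r.v.'s with bounded densities, Matuła [7] proved that

$$\alpha(X,Y)\le C\big(\|f_X\|_\infty+\|f_Y\|_\infty\big)^{2/3}\,|\mathrm{Cov}_H(X,Y)|^{1/3},\tag{1}$$

where $\mathrm{Cov}_H(X,Y)=\iint H_{X,Y}$. For integer valued quadrant dependent r.v.'s he proved that

$$\alpha(X,Y)\le|\mathrm{Cov}_H(X,Y)|.\tag{2}$$

The optimal estimate for a single associated pair was studied by Demichev [2].

Remark 4 of [7] recalls Newman's observation [8] that the covariances of a square integrable stationary NA sequence are automatically summable. It is natural to ask what holds automatically for the coefficients $\alpha$ themselves. This question does not seem to have been considered.

For $n$ uniform NA r.v.'s the average covariance is $O(1/n)$, so (1) gives $\bar\alpha_n\le Cn^{-1/3}$. No inequality for a single pair can take this argument beyond $n^{-1/2}$. Indeed, let $\chi_a=\mathbf 1_{[0,a)}-\mathbf 1_{[a,2a)}$ with $0<a\le1/2$. The density $1-\chi_a(x)\chi_{1/2}(y)$ on $[0,1]^2$ defines an NQD pair with uniform marginals and $\alpha=|\operatorname{Cov}|^{1/2}=a/2$.

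We prove an inequality for many pairs at once, which gives $\bar\alpha_n\le Cn^{-3/5}$ under NA (Theorem 1). This order is attained (Theorem 2). For pairwise NQD families the exponent is $1/2$ instead (Theorem 3), although the two notions coincide for a single pair. Section 3 treats stationary sequences and marginals of higher dimension.

The proofs use several classical tools: dyadic chaining as in the Rademacher–Menshov theorem, Gaussian interpolation (cf. [4], [5]), the net argument for random matrices (cf. [13]), and averaging over multipliers as in the theory of good lattice points (cf. [9]).

## 2. Inequalities

We use the following facts from [5]. A pair is NA if and only if it is NQD. A union of independent NA families is NA. Nondecreasing functions of disjoint parts of an NA family are NA.

Hoeffding's inequality also holds under NA (cf. [3]). If $W$ is the centred sum of $N$ NA r.v.'s with values in $[0,1]$, then

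$$P(|W|>t)\le2e^{-2t^2/N},\qquad t>0.\tag{3}$$

Let $F_i$ be the distribution function of $X_i$. Let $\xi_i$ be i.i.d., uniform on $(0,1)$ and independent of $(X_i)$, and put

$$U_i=(1-\xi_i)F_i(X_i-)+\xi_iF_i(X_i),\qquad r_{ij}=|\operatorname{Cov}(U_i,U_j)|.\tag{4}$$

Then $U_i$ is uniform on $(0,1)$ and $X_i=F_i^{-1}(U_i)$ a.s. (see [12]). Hence $\alpha(X_i,X_j)\le\alpha(U_i,U_j)$. Since $U_i$ is nondecreasing in $(X_i,\xi_i)$, this transformation preserves NA and pairwise NQD. It also preserves strict stationarity. For pairwise NQD $X_1,\dots,X_n$, the inequality $\operatorname{Var}\sum U_i\ge0$ gives

$$\sum_{i\ne j}r_{ij}\le n/12.\tag{5}$$

For a continuous function $g\ge0$ with compact support and $\ell>0$, write

$$M_\ell\, g=\max_{a\in\mathbb R}\frac1\ell\int_a^{a+\ell}g(u)\,du.$$

**Lemma 1.** *Let $U,Z_1,\dots,Z_n$ be NA, with $U$ uniform on $(0,1)$ and $0\le Z_k\le1$. Put $g_k(u)=\operatorname{Cov}(\mathbf 1\{U\le u\},Z_k)$ and $T=\sum_k\int g_k$. Then for every $w>0$*

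$$\sum_k\|g_k\|_\infty\le C\sqrt{nw}+2\sum_{l\ge0}\sum_kM_{2^lw}\,g_k.\tag{6}$$

*Moreover,*

$$\sum_k\|g_k\|_\infty\le C(nT)^{1/3}.\tag{7}$$

PROOF. The functions $g_k$ are nonnegative and continuous, and they vanish outside $(0,1)$. For a set $S$ of indices let

$$g_S=\sum_{k\in S}g_k,\qquad W=\sum_{k\in S}(Z_k-EZ_k).$$

We first show that for all $b,\ell>0$ and $u,v\in\mathbb R$,

$$g_S(u)-g_S(v)\le2b|u-v|+\ell\,E(|W|-b)_++2M_\ell\, g_S.\tag{8}$$

Write $W=W^0+W^++W^-$, where $W^+=(W-b)_+$ and $W^-=-(-W-b)_+$. Let $g_S=g^0+g^++g^-$ be the corresponding decomposition of the covariance. Each of the three parts of $W$ is a nondecreasing function of $W$. By NA, each of $g^0,g^+,g^-$ is therefore nonnegative, and hence at most $g_S$.

Since $|W^0|\le b$, the function $g^0$ is Lipschitz with constant $2b$. Since $W^+\ge0\ge W^-$, for $s>0$ we have

$$g^+(u+s)-g^+(u)=\operatorname{Cov}(\mathbf 1\{u<U\le u+s\},W^+)\ge-sEW^+,$$

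$$g^-(u)-g^-(u-s)=\operatorname{Cov}(\mathbf 1\{u-s<U\le u\},W^-)\le sE|W^-|.$$

Thus

$$g^+(u)+g^-(u)\le g_S(u+s)+g_S(u-s)+sE(|W|-b)_+.$$

Averaging over $s\in(0,\ell)$ and using $g^\pm(v)\ge0$, we obtain (8).

Now let $w\le1$, and let $u_k\in[0,1)$ maximize $g_k$. An interval of level $l\ge0$ is one of the form $[j2^{-l}w,(j+1)2^{-l}w)$ with $j$ an integer. Let $a_{k,l}$ be the mean of $g_k$ over the interval of level $l$ containing $u_k$. Then $a_{k,0}\le M_wg_k$, and $a_{k,l}\to\|g_k\|_\infty$ as $l\to\infty$.

Fix an interval $I$ of level $l\ge1$ for which $S=S(I)=\{k:u_k\in I\}$ is nonempty. The sum $\sum_{k\in S}(a_{k,l}-a_{k,l-1})$ is the difference between the means of $g_S$ over $I$ and over the interval of level $l-1$ containing $I$. Take $b=l\sqrt{|S|}$. By (3),

$$E(|W|-b)_+\le2\sqrt{|S|}\int_l^\infty e^{-2x^2}dx\le\sqrt{|S|}\,e^{-2l}.$$

Hence (8), with $\ell=2^lw$ and $|u-v|\le2^{1-l}w$, gives

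$$\sum_{k\in S}(a_{k,l}-a_{k,l-1})\le w\sqrt{|S|}\,\big(4l2^{-l}+2^le^{-2l}\big)+2\sum_{k\in S}M_{2^lw}\,g_k.$$

At most $2^{l+1}/w$ intervals of level $l$ meet $[0,1)$, so

$$\sum_I\sqrt{|S(I)|}\le\sqrt{2^{l+1}n/w}.$$

The series $\sum_l2^{l/2}(4l2^{-l}+2^le^{-2l})$ converges. Summing over $I$ and $l$ therefore proves (6) for $w\le1$.

Since $M_\ell\, g_k\le\ell^{-1}\int g_k$, the last term of (6) is at most $4T/w$. Also

$$T=\Big|\operatorname{Cov}\Big(U,\sum_kZ_k\Big)\Big|\le\sqrt{n/48},$$

because $\operatorname{Var}\sum Z_k\le n/4$. The case $w=1$ thus gives $\sum\|g_k\|_\infty\le C\sqrt n$, which implies (6) for $w>1$.

Finally, (7) is trivial if $T=0$. Otherwise it follows from (6) with $w=(T^2/n)^{1/3}$. □

**Theorem 1.** *Let $X_1,\dots,X_n$ be NA r.v.'s with arbitrary distributions, and let $\mathcal P$ be any set of ordered pairs $(i,j)$ with $i\ne j$. Then*

$$\sum_{(i,j)\in\mathcal P}\alpha(X_i,X_j)\le C\,(n|\mathcal P|)^{2/5}\Big(\sum_{(i,j)\in\mathcal P}r_{ij}\Big)^{1/5}.\tag{9}$$

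*In particular,*

$$\bar\alpha_n\le Cn^{-3/5}.\tag{10}$$

PROOF. Put $N=n|\mathcal P|$, $R=\sum_{\mathcal P}r_{ij}$ and $h_{ij}=-H_{U_i,U_j}$. The function $h_{ij}$ is nonnegative and continuous, and it vanishes outside $(0,1)^2$. By Hoeffding's identity (cf. [6]) its integral is $r_{ij}$. We may therefore assume that $R>0$.

Let $(x_{ij},y_{ij})$ maximize $h_{ij}$, and put

$$g_{ij}(x)=h_{ij}(x,y_{ij})=\operatorname{Cov}\big(\mathbf 1\{U_i\le x\},\mathbf 1\{U_j>y_{ij}\}\big).$$

For each $i$ apply (6) to the functions $g_{ij}$ with $(i,j)\in\mathcal P$. Summing over $i$ and using the Cauchy–Schwarz inequality, we get

$$\sum_{\mathcal P}\alpha(X_i,X_j)\le C\sqrt{Nw}+2\sum_{l\ge0}\sum_{\mathcal P}M_{2^lw}\,g_{ij}.\tag{11}$$

To estimate the last term we apply the lemma in the other variable. Fix $\ell>0$, and let $I_{ij}$ be an interval of length $\ell$ on which the mean of $g_{ij}$ equals $M_\ell\, g_{ij}$. The r.v.

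$$Z_{ij}=\frac1\ell\int_{I_{ij}}\mathbf 1\{U_i>x\}\,dx$$

is a nondecreasing function of $U_i$ with values in $[0,1]$. The function

$$y\longmapsto\operatorname{Cov}(\mathbf 1\{U_j\le y\},Z_{ij})=\frac1\ell\int_{I_{ij}}h_{ij}(x,y)\,dx$$

equals $M_\ell\, g_{ij}$ at $y=y_{ij}$, and its integral is at most $r_{ij}/\ell$.

For fixed $j$, let $n_j$ be the number of indices $i$ with $(i,j)\in\mathcal P$, and let $R_j$ be the sum of the corresponding $r_{ij}$. By (7) and Hölder's inequality,

$$\sum_{\mathcal P}M_\ell\, g_{ij}\le C\sum_{j=1}^n(n_jR_j/\ell)^{1/3}\le C(NR/\ell)^{1/3}.$$

The right-hand side of (11) is therefore at most $C\sqrt{Nw}+C(NR/w)^{1/3}$. The choice $w=(R^2/N)^{1/5}$ gives (9). Taking all pairs and using (5), we get (10). □

*Remark 1.* For continuous marginals, $12r_{ij}$ is the absolute value of Spearman's rho. If the $X_i$ have bounded densities $f_i$, then

$$r_{ij}=\iint|H_{X_i,X_j}(x,y)|f_i(x)f_j(y)\,dx\,dy\le\|f_i\|_\infty\|f_j\|_\infty|\mathrm{Cov}_H(X_i,X_j)|.$$

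Thus (9) is a counterpart of (1) for many pairs, and it likewise requires no moments.

We turn to the sharpness of (10). For a positive integer $q$, let $I$ denote the $q\times q$ identity matrix and $J$ the $q\times q$ matrix of ones. A matrix unit has one entry equal to 1 and all other entries equal to 0.

**Lemma 2.** *There are $q\times q$ matrix units $B_1,\dots,B_{q^3}$ such that $A(\theta)=\sum_de^{\mathrm id\theta}B_d$ satisfies*

$$|z^*A(\theta)z|\le30q\,z^*(I+J)z\qquad\text{for all }\theta\in\mathbb R,\ z\in\mathbb C^q.$$

PROOF. Choose the $B_d$ independently and uniformly among the matrix units. Since $EB_d=J/q^2$, we have $|z^*EA(\theta)z|\le q\,z^*Jz$. Put $A_0=A-EA$. It suffices to show that, with positive probability, the operator norm of $A_0(\theta)$ is at most $30q$ for every $\theta$.

Fix $\theta$ and unit vectors $y,z$. The independent r.v.'s $\zeta_d=\operatorname{Re}(e^{\mathrm id\theta}y^*B_dz)$ satisfy $|\zeta_d|\le1$ and $E\zeta_d^2\le q^{-2}$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $E\exp\sum_d(\zeta_d-E\zeta_d)\le e^q$. Hence

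$$P\big(\operatorname{Re}y^*A_0(\theta)z>14q\big)\le e^{-13q}.$$

The unit sphere of $\mathbb C^q$ has a $1/4$-net with at most $9^{2q}$ points. The norm of $A_0(\theta)$ is at most twice the maximum of $\operatorname{Re}y^*A_0(\theta)z$ over $y,z$ in this net.

Take $7q^6$ equally spaced values of $\theta$ modulo $2\pi$. Since $7q^6\,9^{4q}e^{-13q}<1$, with positive probability $\|A_0(\theta)\|\le28q$ at all of them. As $\|A_0'(\theta)\|\le2q^6$, it follows that $\|A_0(\theta)\|\le28q+1$ everywhere. □

**Theorem 2.** *For all integers $n\ge2$ and $q\ge1$ there is a strictly stationary NA sequence $(X_i)_{i\in\mathbb Z}$ with values in $\{0,1,\dots,q\}$ such that*

$$\alpha(X_0,X_k)\ge c\min\big(q^2/n,\ n^{-3/5}\big)\qquad\text{for every }1\le k\le n.\tag{12}$$

PROOF. Replacing $q$ by $\min(q,\lfloor n^{1/5}\rfloor)$, we may assume that $q^5\le n$. Put $m=\lceil n/q^3\rceil$, so that $q^2\le m\le2n/q^3$. It suffices to obtain $\alpha(X_0,X_k)\ge c/(qm)$ for $1\le k\le q^3m$.

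The idea is to concentrate the dependence at each long lag on a single pair of thresholds, chosen according to Lemma 2.

*Step 1: two Gaussian sequences.* Let $\Lambda(k)=(1-|k|/m)_+$. Its Fourier series $\widehat\Lambda(\theta)=\sum_k\Lambda(k)e^{\mathrm ik\theta}$ is a Fejér kernel, so $0\le\widehat\Lambda\le m$. Define

$$\Gamma_k=\Lambda(k)(I+J)-\frac1{60q}\sum_{d=1}^{q^3}\big(\Lambda(k-dm)B_d+\Lambda(k+dm)B_d^{\mathsf T}\big).$$

Then $\Gamma_{-k}=\Gamma_k^{\mathsf T}$, and by Lemma 2 the matrix

$$\sum_k\Gamma_ke^{\mathrm ik\theta}=\widehat\Lambda(\theta)\Big(I+J-\frac{A(m\theta)+A(m\theta)^*}{60q}\Big)$$

is nonnegative definite. Hence there is a centred stationary Gaussian sequence $G_i=(G_{i,1},\dots,G_{i,q})$ with $\operatorname{Cov}(G_{0,s},G_{k,t})=\Gamma_k(s,t)$. Each $G_{i,s}$ has variance 2.

Independently, let $(Y_i)$ be a centred stationary Gaussian sequence with

$$\operatorname{Cov}(Y_0,Y_k)=4\cdot\mathbf 1\{k=0\}-3\Lambda(k)/m.$$

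It exists because $1\le4-3\widehat\Lambda/m\le4$. For the same reason, its covariance matrices have all their eigenvalues in $[1,4]$.

Put $V_{i,s}=Y_i+G_{i,s}/\sqrt m$. For $k\ge1$,

$$\operatorname{Cov}(V_{0,s},V_{k,t})\le-\frac{\Lambda(k)}m-\frac1{60qm}\sum_d\Lambda(k-dm)B_d(s,t).$$

It follows that all covariances between different blocks $(Y_i,V_{i,1},\dots,V_{i,q})$ are nonpositive.

If $1\le k\le q^3m$, then $\Lambda(k-dm)\ge1/2$ for some $0\le d\le q^3$. So there are $s,t$, depending on $k$, such that

$$\operatorname{Cov}(V_{0,s},V_{k,t})\le-\frac1{120qm}.\tag{13}$$

*Step 2: the NA sequence.* Fix a smooth nondecreasing function $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $0<h<1$ on $(0,1)$. With $\Phi$ the standard normal distribution function, put

$$\varphi(y,v)=(1-\Phi(v))h(y)^2+\Phi(v)h(y),\qquad \varphi_{i,s}=\varphi(qY_i-s,\ qV_{i,s}-s).$$

The function $\varphi$ takes values in $[0,1]$ and is nondecreasing in both variables. Moreover, $\partial_v\varphi(y,v)>0$ for $0<y<1$. If $\varphi_{i,s+1}>0$ then $\varphi_{i,s}=1$, so $\varphi_{i,1}\ge\dots\ge\varphi_{i,q}$.

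Take i.i.d. uniform r.v.'s $\xi_i$, independent of $(Y,G)$, and define the strictly stationary sequence

$$X_i=\sum_{s=1}^q\mathbf 1\{\xi_i<\varphi_{i,s}\}.$$

Given $(Y,G)$, the $X_i$ are independent and $P(X_i\ge s\mid Y,G)=\varphi_{i,s}$.

We recall the Gaussian interpolation formula. Let $(\zeta,\eta)$ be a centred Gaussian vector, and let $\eta'$ be a copy of $\eta$ independent of $(\zeta,\eta)$. Put $\eta^\tau=\tau\eta+\sqrt{1-\tau^2}\,\eta'$. For smooth bounded $f,g$ with bounded derivatives,

$$\operatorname{Cov}(f(\zeta),g(\eta))=\sum_{a,b}\operatorname{Cov}(\zeta_a,\eta_b)\int_0^1E\,\partial_af(\zeta)\,\partial_bg(\eta^\tau)\,d\tau.\tag{14}$$

This follows by differentiating $Ef(\zeta)g(\eta^\tau)$ in $\tau$ and integrating by parts.

If $f$ is nondecreasing, then $E[f(X_i,\,i\in A)\mid Y,G]$ is a nondecreasing function of the blocks with indices in $A$. It is a polynomial in the $\varphi_{i,s}$, so it is smooth with bounded derivatives. Conditional independence, (14) and Step 1 now show that $(X_i)$ is NA.

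*Step 3: the lower bound.* Take $k,s,t$ as in (13). We have

$$H_{X_0,X_k}(s-1,t-1)=\operatorname{Cov}(\varphi_{0,s},\varphi_{k,t}).$$

Apply (14) with $\zeta=(Y_0,V_{0,s})$ and $\eta=(Y_k,V_{k,t})$. Write $\eta^\tau=(Y^\tau,V^\tau)$ and $V^\tau=Y^\tau+G^\tau/\sqrt m$. All terms in (14) are nonpositive. Keeping only the term in (13), we get

$$\alpha(X_0,X_k)\ge\frac{q^2}{120qm}\int_0^1E\big[\partial_v\varphi(qY_0-s,qV_{0,s}-s)\,\partial_v\varphi(qY^\tau-t,qV^\tau-t)\big]\,d\tau.\tag{15}$$

Consider the event

$$qY_0-s\in[\tfrac14,\tfrac34],\qquad qY^\tau-t\in[\tfrac14,\tfrac34],\qquad|G_{0,s}|\le3,\qquad|G^\tau|\le3.$$

Since $q\le\sqrt m$, on this event both derivatives in (15) are evaluated in $[\frac14,\frac34]\times[-3,4]$. There they are at least $c$.

The covariance matrix of $(Y_0,Y^\tau)$ has eigenvalues in $[1,4]$, so its density is at least $c$ on $[0,2]^2$. The first two conditions therefore hold with probability at least $c/q^2$. The last two are independent of them, and by Chebyshev's inequality they hold with probability at least $5/9$. Thus the expectation in (15) is at least $c/q^2$, and $\alpha(X_0,X_k)\ge c/(qm)$. □

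**Corollary 1.** *The supremum of $\bar\alpha_n$ over all NA families lies between $cn^{-3/5}$ and $Cn^{-3/5}$. Over NA families with values in $\{0,\dots,q\}$, it lies between two absolute constant multiples of $\min(q^2/n,\,n^{-3/5})$.*

PROOF. For values in $\{0,\dots,q\}$, inequality (2) gives

$$\sum_{i\ne j}\alpha(X_i,X_j)\le\sum_{i\ne j}|\operatorname{Cov}(X_i,X_j)|\le\sum_i\operatorname{Var}X_i\le nq^2/4.$$

The remaining assertions follow from Theorems 1 and 2. □

*Remark 2.* Summing (2) over all pairs thus gives the correct order exactly as long as $q=O(n^{1/5})$. By (4), the order $n^{-3/5}$ is also attained with uniform marginals.

To treat pairwise NQD families, and later infinite sequences, we need a way of combining examples.

**Lemma 3.** *Let $(X_i^{(1)}),(X_i^{(2)}),\dots$ be independent families with a common index set. Let $\nu_i$ be i.i.d. and independent of them, with $P(\nu_i=a)=p_a$. Put $X_i=X_i^{(\nu_i)}$. Then*

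$$H_{X_i,X_j}=\sum_ap_a^2\,H_{X_i^{(a)},X_j^{(a)}},\qquad i\ne j.$$

*If all the families are NA, then so is $(X_i)$.*

PROOF. For disjoint finite sets $A,B$, the vectors $(\nu_i)_{i\in A}$ and $(\nu_j)_{j\in B}$ are independent. Hence, for bounded $f,g$, the covariance of $f(X_i,\,i\in A)$ and $g(X_j,\,j\in B)$ is the expectation of their conditional covariance given $(\nu_i)$. Both assertions follow. □

**Theorem 3.** *For $n\ge2$, the supremum of $\bar\alpha_n$ over all pairwise NQD families satisfies*

$$\frac c{\sqrt n\,\log^2n}\le\sup\bar\alpha_n\le\frac{C\log n}{\sqrt n}.$$

PROOF. *Upper bound.* Fix $i$, and define $g_{ij}$ as in the proof of Theorem 1. These functions are Lipschitz with constant 1 and vanish at 0. For a set $S$ of indices $j\neq i$, pairwise NQD gives $\operatorname{Var}\sum_{j\in S}\mathbf 1\{U_j>y_{ij}\}\le|S|/4$. By the Cauchy–Schwarz inequality,

$$\sum_{j\in S}\big(g_{ij}(u)-g_{ij}(v)\big)\le\tfrac12\sqrt{|S|\,|u-v|}.$$

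Let $u_j\in[0,1)$ maximize $g_{ij}$, and put $u_{j,l}=2^{-l}\lfloor2^lu_j\rfloor$. Group the indices $j$ according to the $2^l$ possible values of $u_{j,l}$. The last inequality gives

$$\sum_j\big(g_{ij}(u_{j,l})-g_{ij}(u_{j,l-1})\big)\le\tfrac12\sqrt n.$$

Summing over $1\le l\le L=\lceil\log_2n\rceil$, we obtain $\sum_{j\neq i}\alpha(X_i,X_j)\le\frac12L\sqrt n+1$.

*Lower bound.* We first construct a family whose violations of NQD are small, and then remove them.

Let $q$ be an odd prime, and let $\omega=(\omega_1,\omega_2)$ be uniform in the plane $\mathbb F_q^2$. Independently, assign signs $\eta_d$ to the $q+1$ directions of this plane, uniformly among the assignments with sum zero. Then $E\eta_d=0$ and $E\eta_d\eta_{d'}=-1/q$ for $d\ne d'$. Our first family consists of $2q^2-q$ r.v.'s of two kinds.

- For $z\in\mathbb F_q^2$, let $S_z=\eta_d$, where $d$ is the direction of $z-\omega$. If $z=\omega$, let $S_z$ be an independent fair sign.
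- For a slope $d\in\mathbb F_q$ and $\lambda\in\mathbb F_q\setminus\{0\}$, let $L_{d,\lambda}\in\{0,\dots,q-1\}$ be the residue of $\lambda(\omega_2-d\omega_1)$. Put $T_{d,\lambda}=L_{d,\lambda}-\eta_d/4$.

For every $x$ we can write

$$\mathbf 1\{T_{d,\lambda}\le x\}=\psi(L_{d,\lambda})+\tfrac\delta2\,\eta_d\,\mathbf 1\{L_{d,\lambda}=b\}.\tag{16}$$

Here $\psi$ is an average of two indicators of initial segments of $\{0,\dots,q-1\}$. We have $\delta=1$ if $x\in[b-\frac14,b+\frac14)$ for some $b\in\{0,\dots,q-1\}$, and $\delta=0$ otherwise. We examine the three kinds of pairs.

(a) For $z\ne z'$, distinguish whether $\omega$ lies on the line through $z$ and $z'$. This gives

$$ES_zS_{z'}=\frac{q-2}{q^2}-\frac{q-1}{q^2}<0.$$

As these are centred signs, the pair is NQD.

(b) The function $H_{T_{d,\lambda},S_z}(x,y)$ vanishes unless $-1\le y<1$. In that range, by (16) and $E(S_z\mid\omega)=0$, it equals

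$$-\tfrac\delta4\,E\big[\eta_dS_z\mathbf 1\{L_{d,\lambda}=b\}\big].$$

The event $\{L_{d,\lambda}=b\}$ says that $\omega$ lies on a given line of slope $d$. The expectation equals $(q-1)/q^2$ if this line contains $z$, and $-1/q^2$ otherwise. Therefore

$$\sup H_{T_{d,\lambda},S_z}=\frac1{4q^2},\qquad\inf H_{T_{d,\lambda},S_z}=-\frac{q-1}{4q^2}.\tag{17}$$

(c) If $d\ne d'$, then $L_{d,\lambda}$ and $L_{d',\mu}$ are independent, and (16) shows that $T_{d,\lambda}$ and $T_{d',\mu}$ are NQD.

If $d=d'$, expand the functions $\psi$ in characters of $\mathbb F_q$. Their normalized Fourier coefficients satisfy $|\widehat\psi(a)|\le1/(2\|a\|)$ for $a\ne0$, where $\|a\|=\min(a,q-a)$. Hence

$$\sup H_{T_{d,\lambda},T_{d,\mu}}\le\frac1{4q}+\sum_{\substack{a,a'\ne0\\a\lambda+a'\mu=0}}\frac1{4\|a\|\,\|a'\|}.$$

For fixed $\lambda$, each pair $(a,a')$ occurs for exactly one $\mu$. The sum of these bounds over $\mu$ is thus at most $\frac14+(1+\log q)^2$.

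Denote the whole family by $(X_i^{(1)})$, and put $\varepsilon_{ij}=\sup H_{X_i^{(1)},X_j^{(1)}}\ge0$. By (a), (b) and (c), for every $i$,

$$\sum_{j\ne i}\varepsilon_{ij}\le K:=1+(1+\log q)^2.$$

By diagonal dominance, there are jointly Gaussian standard normal r.v.'s $N_i$ with correlations $-\varepsilon_{ij}/K$. Take them independent of the first family, and put $X_i^{(2)}=q\operatorname{sign}N_i$. On $[-q,q)^2$ we have

$$H_{X_i^{(2)},X_j^{(2)}}=-\frac{\arcsin(\varepsilon_{ij}/K)}{2\pi}\le-\frac{\varepsilon_{ij}}{2\pi K}.$$

Outside this square the functions $H$ of both families vanish.

Apply Lemma 3 with $p_1=1/(6\sqrt K)$ and $p_2=1-p_1\ge1/2$. Since $1/36<1/(8\pi)$, the resulting family is pairwise NQD. By (17), at least $q^3(q-1)$ of its pairs satisfy $\alpha\ge c/(q\log^2q)$.

For $n\ge18$, choose an odd prime $q$ between $\frac12\sqrt{n/2}$ and $\sqrt{n/2}$, and add independent r.v.'s to obtain $n$ in all. This gives the lower bound. For $n<18$ it follows from Theorem 2. □

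## 3. Applications

We now return to the question suggested by Remark 4 of [7]. For a strictly stationary sequence, write $\alpha(k)=\alpha(X_0,X_k)$.

**Theorem 4.** (i) *For every strictly stationary NA sequence we have $\alpha(k)\to0$, and the nonincreasing rearrangement $\alpha_*$ of $(\alpha(k))_{k\ge1}$ satisfies*

$$\sum_{k\ge1}k^2\alpha_*(k)^5\le C.\tag{18}$$

*Moreover,*

$$\sum_{k\ge1}\alpha(k)^p<\infty\quad\text{for all }p>\tfrac53,\qquad\frac1n\sum_{k=1}^n\alpha(k)=o(n^{-3/5}).\tag{19}$$

(ii) *There is a strictly stationary NA sequence with uniform marginals such that*

$$\alpha(k)\ge c\,k^{-3/5}\log^{-3}(k+1)\qquad\text{for all }k\ge1.$$

*For this sequence the series in (19) diverges for every $0<p<5/3$.*

(iii) *For any positive numbers $\varepsilon_n\to0$, there is a strictly stationary NA sequence with uniform marginals for which $\frac1n\sum_{k\le n}\alpha(k)$ is not $O(\varepsilon_nn^{-3/5})$.*

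PROOF. (i) Put $r(k)=r_{0k}$. Dividing (5) by $n$ and letting $n\to\infty$, we get $\sum_{k\ge1}r(k)\le1/24$.

Let $S$ be a nonempty finite set of positive integers. Apply (9) with $\mathcal P=\{(i,i+k):1\le i\le N,\ k\in S\}$ and $n=N+\max S$. Dividing by $N$ and letting $N\to\infty$ gives

$$\sum_{k\in S}\alpha(k)\le C|S|^{2/5}\Big(\sum_{k\in S}r(k)\Big)^{1/5}.\tag{20}$$

In particular, only finitely many $\alpha(k)$ exceed any given positive number, so $\alpha(k)\to0$.

Choose distinct lags $k_i$ with $\alpha(k_i)=\alpha_*(i)$. For $j\ge0$ let $S_j=\{k_i:2^{j-1}<i\le2^j\}$. By (20),

$$2^{3j}\alpha_*(2^j)^5\le C\sum_{k\in S_j}r(k).$$

The sets $S_j$ are disjoint, so summing over $j$ gives (18). The right-hand side also tends to zero. Hence $\alpha_*(k)=o(k^{-3/5})$, which gives (19).

(ii) and (iii). Let $n_j\ge2$ be integers. By Theorem 2 and (4), there are independent strictly stationary NA sequences $X^{(j)}$ with uniform marginals whose coefficients are at least $cn_j^{-3/5}$ at all lags $1\le k\le n_j$.

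Combine them as in Lemma 3. The resulting sequence is strictly stationary and NA, with uniform marginals. All the functions $H$ involved are nonpositive, so

$$\alpha(k)\ge c\,p_j^2\,n_j^{-3/5}\qquad\text{for }1\le k\le n_j.$$

For (ii), take $n_j=2^j$ and $p_j$ proportional to $j^{-3/2}$. For (iii), take $p_j=2^{-j}$ and an increasing sequence $n_j$ with $\varepsilon_{n_j}\le8^{-j}$. □

*Remark 3.* The consistency theorem for kernel estimators in [7, Theorem 4] assumes that $n^{-1}\sum_{k\le n}\alpha(k)^{1/3}\to0$. By (19) and Jensen's inequality, this mean is $o(n^{-1/5})$ for every strictly stationary NA sequence, whatever its marginal distribution. By (ii), the exponent $1/5$ cannot be increased in this class. We do not claim that our examples satisfy the Lipschitz condition which that theorem also assumes.

The exponent $3/5$ governs the marginals of every fixed dimension. For $A\subset\{1,\dots,n\}$ put

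$$\alpha(X_A)=\sup_{x\in\mathbb R^A}\Big|P(X_i\le x_i,\ i\in A)-\prod_{i\in A}P(X_i\le x_i)\Big|.$$

**Corollary 2.** *If $X_1,\dots,X_n$ are NA and $2\le d\le n$, then*

$$\binom nd^{-1}\sum_{|A|=d}\alpha(X_A)\le Cd^2n^{-3/5}.$$

*For each fixed $d$ the order in $n$ is optimal.*

PROOF. We use the standard argument for inequalities of Lebowitz type (cf. [8]). Let $\chi_i=\mathbf 1\{X_i\le x_i\}$, and let all indices run over $A$. Both $\prod_{i<j}\chi_i$ and $\sum_{i<j}\chi_i-\prod_{i<j}\chi_i$ are nonincreasing functions of $(X_i)_{i<j}$. By NA,

$$0\le-\operatorname{Cov}\Big(\prod_{i<j}\chi_i,\ \chi_j\Big)\le\sum_{i<j}\alpha(X_i,X_j)\qquad\text{for each }j\in A.$$

Telescoping shows that $\alpha(X_A)$ is at most the sum of $\alpha(X_i,X_j)$ over all pairs $i<j$ in $A$. Averaging over $A$ and using (10) gives the upper bound. Optimality follows from Theorem 2, since $\alpha(X_A)\ge\alpha(X_i,X_j)$ for distinct $i,j\in A$. □

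*Remark 4.* Two points are not settled here: the convergence of the series in (19) at $p=5/3$, and the exact logarithmic factor in Theorem 3.
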